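# The Typical Exactness Order of Boolean Moment–SOS Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

A general objective on $\{\pm1\}^n$ has degree $n$, so its moment–sum-of-squares (Moment–SOS) hierarchy starts at order $\lceil n/2\rceil$. The hierarchy is exact by order $n$, and an open set of objectives needs that order. Kang recently proved that, for generic objectives, splitting methods converge linearly from the first uniquely rank-one exact order $d_\star(f)$ onward. We ask where $d_\star(f)$ typically lies.

For most objectives it lies at the very bottom. With Gaussian coefficients, $d_\star(f)=\lceil n/2\rceil$ with probability tending to one, and every admissible order has a strictly complementary certificate. Likewise, the proportion of nonnegative functions on the cube that are sums of squares of degree-$d$ polynomials jumps from $0$ to $1-o(1)$ at $d=\lceil n/2\rceil$.

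Both facts follow from a sharp threshold. Let the values of $f$ be independent copies of a sufficiently regular variable $X$ with essential infimum $x_0$. Put $\tau_\star=1-(\mathbb E\sqrt{X-x_0})^2/\mathbb E(X-x_0)$, with $\tau_\star=0$ if $x_0=-\infty$. If $\tau_\star<1/2$, then $d_\star(f)=\lceil n/2\rceil$ with high probability. Otherwise $d_\star(f)=n/2+\Phi^{-1}(\tau_\star)\sqrt n/2+o(\sqrt n)$, where $\Phi$ is the normal distribution function. Below the threshold we also determine the limiting value of the relaxation.

## 1 Introduction

**Problem statement.** We consider the minimization of a real function $f$ over $\Omega=\{\pm1\}^n$, with $f$ written as a multilinear polynomial. Let $\Sigma_d$ be the cone of sums of squares of functions of degree at most $d$ on $\Omega$. An order $d$ is *admissible* if $2d\ge\deg f$. At such an order the Moment–SOS relaxation [Las01, Lau03] has value
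$$p_d(f)=\max\{x: f-x\in\Sigma_d\}\le\min f .$$
Following Kang [Kan26], let $d_\star(f)$ be the first admissible order whose only optimal moment matrix is the rank-one lift of the minimizer of $f$.

**Generic versus typical.** Kang shows that, for an open dense set of objectives, every order $d_\star(f)\le d\le n$ has a strictly complementary certificate. At those orders ADMM, sGS–ADMM and PDHG converge eventually linearly [Kan26, Theorem 6.3]. The theorem does not say how long this range is, and the range can be a single point.

For example, the indicator of a vertex is not in $\Sigma_{n-1}$, because every function in a sum-of-squares representation would be a multiple of it. Since $\Sigma_{n-1}$ is closed, a nonempty open set of objectives has $d_\star(f)=n$. At that order the moment body is a simplex. The general exactness bound of [STKI17] also gives only $d=n$ for degree $n$. This leaves a question of measure:

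> *At which order does the hierarchy become exact for most Boolean objectives?*

**Main message: the first admissible order usually suffices.** We answer this for objectives with independent values. Gaussian coefficients are a special case, since the Walsh transform is a multiple of an orthogonal map.

**Theorem 1.1** (Typical exactness order, informal). *Let the values of $f$ be independent copies of $X$, and let $\tau_\star$ be as in the abstract.*

1. *If $\tau_\star<1/2$, then with high probability $d_\star(f)=\lceil n/2\rceil$ and every admissible order has a strictly complementary certificate.*
2. *In all cases, $(2d_\star(f)-n)/\sqrt n\to\Phi^{-1}(\max\{1/2,\tau_\star\})$ in probability.*

The formal statements are Theorem 2.3 and Corollary 6.1. In the following examples, $\xi$ is standard normal and $u$ is uniform on $[0,1]$.

| $X$ | $\tau_\star$ | typical $d_\star(f)$ |
|---|---|---|
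| $\xi$ | $0$ | $\lceil n/2\rceil$ |
| exponential | $1-\pi/4$ | $\lceil n/2\rceil$ |
| $\xi^2$ | $1-2/\pi$ | $\lceil n/2\rceil$ |
| $\xi^4$ | $2/3$ | $n/2+(0.215\ldots+o(1))\sqrt n$ |
| $u^m$ | $(m/(m+2))^2$ | $\lceil n/2\rceil$ for $m\le4$, and $n/2+\Theta(\sqrt n)$ for $m\ge5$ |

**Contributions.**

(I) **Shaped kernels** (§3). We deform the reproducing kernel of the low-degree functions so that its squared entries follow a prescribed random profile. The deformation converges in mean square exactly when the profile satisfies the threshold inequality.

(II) **Exact certificates** (§4). We turn approximation on average into an identity at all $2^n$ vertices, including the minimizer, without raising the degree. The resulting Gram matrix has corank one.

(III) **A matching obstruction** (§5). Below the threshold we construct pseudo-moments that exhibit a gap. Their positivity comes from a determinant martingale and concentration of measure.

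To our knowledge, the typical exactness order was not known for any of these laws, even to leading order.

**Organization.** Section 2 states the threshold theorem, and §6 draws its consequences. Appendix A discusses earlier work and the origins of our tools. Appendices B–E contain the deferred proofs.

**Notation.** Put $M=2^n$. Functions on $\Omega$ are vectors and are multiplied pointwise. We write $\operatorname{avg}w$ for the mean of $w$ over $\Omega$, and $[w]$ for the diagonal matrix with diagonal $w$. For a matrix $A$, $A_a$ is row $a$, $A\circ A$ is the entrywise square, and $\|A\|$, $\|A\|_F$ are the operator and Frobenius norms. The Schur test gives $\|A\circ A\|\le\|A\|^2$. Vector norms are Euclidean unless marked. Constants never depend on $n$, and "w.h.p." means with probability tending to one as $n\to\infty$.

## 2 The Threshold Theorem

**Certificates in the vertex basis.** Let $P$ be the orthogonal projector of $\mathbb R^\Omega$ onto the functions of degree at most $d$, and put
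$$N=\operatorname{rank}P=\sum_{k\le d}\binom nk,\qquad t=N/M .$$
Changing from monomials to vertices preserves the rank of Gram matrices and gives
$$\Sigma_d=\{\operatorname{diag}B: B\succeq0,\ B=PBP\},\qquad \Sigma_d^*=\{y:P[y]P\succeq0\},$$
where $\Sigma_d^*$ is the dual cone. In particular, if the columns of $T$ lie in $\operatorname{ran}P$ and $w\ge0$, then $(T\circ T)w=\operatorname{diag}(T[w]T^\top)\in\Sigma_d$.

Call order $d$ *strictly exact* if $f$ has a unique minimizer $x_\star$ and $f-f(x_\star)$ has a Gram matrix of rank $N-1$. Every optimal moment matrix then has its range in the one-dimensional kernel of this certificate. Hence $d\ge d_\star(f)$, and the certificate is strictly complementary.

Strict exactness passes from $d\ge1$ to $d+1\le n$. Indeed, if $f-f(x_\star)=\sum_jh_j^2$, then
$$(n+1)(f-f(x_\star))=\sum_jh_j^2+\sum_{i,j}(x_ih_j)^2 .$$
If the $h_j$ span the functions of degree at most $d$ vanishing at $x_\star$, then the $h_j$ and $x_ih_j$ span those of degree at most $d+1$.

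**Lemma 2.1** (The reproducing kernel). *We have $P_{aa}=t$, $(P\circ P)\mathbf 1=t\mathbf 1$, and $P_{ab}=O(n^{-1/2})$ for $a\ne b$. If $d\ge n/2$, then $\|(P\circ P)^{-1}\|_{\infty\to\infty}=O(\sqrt n)$.*

*Proof.* The entry $P_{ab}$ depends only on the Hamming distance $j$ between $a$ and $b$. Thus $P_{aa}=t=\sum_bP_{ab}^2$ and $\binom njP_{ab}^2\le1$. For $j=n$, an alternating binomial sum gives $|P_{ab}|=\binom{n-1}d/M=O(n^{-1/2})$.

In each row of $P\circ P$, the diagonal entry exceeds the sum of the others by $t(2t-1)$. For $d\ge n/2$ we have $2t-1\ge\binom n{\lfloor n/2\rfloor}/M$, which proves the last claim. ∎

**Assumption 2.2** (Regular law). The values $f(a)$ are independent copies of a variable $X$ whose law does not depend on $n$. For some $C,\alpha>0$, its distribution function satisfies $|F(x)-F(x')|\le C|x-x'|^\alpha$, and $\mathbb P(|X|>x)\le Ce^{-x^\alpha}$ for $x\ge0$.

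Let $x_0=\operatorname{ess\,inf}X$. If $x_0=-\infty$, set $\tau_\star=0$. Otherwise set
$$\tau(x)=1-\frac{(\mathbb E\sqrt{X-x})^2}{\mathbb E(X-x)}\quad(x\le x_0),\qquad \tau_\star=\tau(x_0)<1 .$$
The function $\tau$ is continuous and tends to $0$ at $-\infty$. It is strictly increasing: with $Y=X-x$, Jensen's inequality gives
$$\frac d{dx}\log(1-\tau)=\frac1{\mathbb EY}-\frac{\mathbb EY^{-1/2}}{\mathbb EY^{1/2}}<0 .$$

**Theorem 2.3** (Exactness threshold). *Under Assumption 2.2, let $d=d(n)\ge n/2$ satisfy $t\to t_\infty\in[1/2,1)$.*

*(i) If $t_\infty>\tau_\star$, then w.h.p. all orders from $d$ to $n$ are strictly exact.*

*(ii) If $t_\infty<\tau_\star$, then $p_d(f)\to\tau^{-1}(t_\infty)<x_0$ in probability. In particular, w.h.p. order $d$ is not exact.*

We fix such a sequence $d(n)$ in §§3–5 and Appendices B–E. We realize $f(a)=\varphi(\xi_a)$, where the $\xi_a$ are independent standard normals and $\varphi(x)=\inf\{u:F(u)\ge\Phi(x)\}$. The function $\varphi$ is strictly increasing and left-continuous.

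A function $u:\mathbb R\to\mathbb R$ also denotes the random vector $(u(\xi_a))_a$, and $\mathbb Eu$ is its Gaussian mean. The group $\Omega$ acts on itself by coordinatewise multiplication. These translations preserve $P$ and the law of $\xi$.

## 3 Shaped Kernels

Put
$$U=P/t-I,\qquad q=(1-t)/t,\qquad q_\infty=\lim q .$$
The matrix $U$ has zero diagonal, entries $O(n^{-1/2})$ and norm at most one. It satisfies $U^2=qI+(q-1)U$.

A *profile* is a bounded Lipschitz function $r\ge0$ on $\mathbb R$ with $\mathbb Er=1$. It is *subcritical* if
$$(1-t_\infty)\,\mathbb Er^2<1,\qquad\text{equivalently}\qquad \kappa:=q_\infty\operatorname{Var}r<1 .$$
For such a profile set $\rho=q_\infty/(1-\kappa)$ and
$$R=[r],\qquad\Theta=R-I,\qquad W_k=U(\Theta U)^k,\qquad V_K=\sum_{k<K}W_k .$$
Since $U+U\Theta V_K=V_K+W_K$, we have
$$t^{-1}P\,(I+\Theta V_K)=I+RV_K+W_K. \tag{3.1}$$
The left side has columns of degree at most $d$. On the right, row $a$ of $RV_K$ carries the factor $r_a$, and the next lemma shows that $W_K$ is small on average.

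**Lemma 3.1** (Asymptotic orthogonality). *Fix $j,k\ge0$ and a bounded Lipschitz function $u$. In probability,*
$$\max_b|(W_k)_{ab}|\to0,\qquad (W_j[u]W_k)_{aa}\to\mathbf 1_{j=k}\,q_\infty\kappa^k\,\mathbb Eu .$$

The proof is in Appendix B. These variables are bounded, and their laws do not depend on $a$. By Markov's inequality, the same limits hold for averages over $a$, and outside a vanishing fraction of the rows.

**Proposition 3.2** (Approximation on average). *Let $r$ be a nonconstant subcritical profile, and put*
$$T_K=(1+\rho\,\mathbb Er^2)^{-1/2}(I+RV_K+W_K)R .$$
*Then $PT_K=T_K$. There is a constant $C$ such that, for all fixed $K<K'$ and each single vertex $a$, w.h.p.*
$$\bigl|\|(T_K)_a\|^2-r_a^2\bigr|\le C\kappa^K,\qquad \|T_{K'}-T_K\|_F^2\le C\kappa^KM .$$

*Proof.* The first claim is (3.1). Before normalization, row $a$ is $r_ae_a^\top+r_a(V_KR)_a+(W_KR)_a$. By Lemma 3.1, its squared norm is
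$$r_a^2\bigl(1+\rho(1-\kappa^K)\mathbb Er^2\bigr)+q_\infty\kappa^K\mathbb Er^2+o(1)$$
in probability. Also $\|T_{K'}-T_K\|_F\le C\sum_{k=K}^{K'}\|W_k\|_F$, and $\|W_k\|_F^2/M\to q_\infty\kappa^k$. ∎

For $r$ proportional to $\sqrt{X-x_0}$, the subcriticality inequality reads $t_\infty>\tau_\star$. This is the origin of the threshold.

## 4 Exact Certificates

### 4.1 Two corrections

The first correction gives pointwise polynomial accuracy, with no error on the lowest values.

**Proposition 4.1** (Pointwise approximation). *Let $\gamma:\mathbb R\to(0,\infty)$ be nondecreasing and left-continuous, with $\mathbb E\gamma<\infty$ and $(\mathbb E\sqrt\gamma)^2>(1-t_\infty)\mathbb E\gamma$. Let $\gamma_n\ge0$ be nondecreasing functions such that*

- *$\mathbb E|\gamma_n-\gamma|\to0$;*
- *$\liminf_n\inf_{x\ge-L'}(\gamma_n(x)-\gamma(x))\ge0$ for every $L'$;*
- *$\gamma_n(2\sqrt n)\le n^A$ for some $A\ge0$ and all large $n$.*

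*For every $p>0$ there is an $L$ such that, w.h.p., some $\sigma\in\Sigma_d$ satisfies $\|\sigma-\gamma_n\|_\infty\le n^{-p}$, with $\sigma_a=\gamma_n(\xi_a)$ whenever $\xi_a\le-L$.*

The second correction absorbs what remains.

**Lemma 4.2** (Absorption). *Let $Z$ contain each vertex independently with probability $n^{-2}$. W.h.p., every function $h$ with $0\le h\le1$ on $Z$ and $|h-1|\le1/n$ off $Z$ belongs to $\Sigma_d$. It has a Gram matrix of rank at least $N-|h^{-1}(0)|$.*

**Proof outline.** The entries of $U$ are too large for estimates to hold at all $2^n$ vertices. We therefore use a second low-degree kernel, with off-diagonal entries $O(n^{-\ell})$. We shape it by a profile that vanishes on the lowest values (Appendix C). The resulting kernel interpolates there. Elsewhere, the side effects of a correction average to a known function.

We first shrink $T_K$ until its squared row norms lie below the target, and then fill the deficit with the second kernel. Lemma 4.2 is a perturbation of the diagonal dominance in Lemma 2.1. Both proofs are in Appendix D.

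### 4.2 Proof of Theorem 2.3(i)

Let $\Phi(z_n)=n^{-2}$ and $x_n=\varphi(z_n)$, and put $Z=\{a:\xi_a<z_n\}=\{f<x_n\}$. Define $\gamma_n=(\varphi-x_n)_+/\beta_n$, where
$$(\beta_n,\gamma)=(1,\ \varphi-x_0)\ \text{ if }x_0>-\infty,\qquad(\beta_n,\gamma)=(|x_n|,\ 1)\ \text{ otherwise.}$$
In the first case $|\gamma_n-\gamma|\le x_n-x_0\to0$. In the second, for large $n$, we have $|\gamma_n-1|\le|\varphi|/|x_n|$, and $\gamma_n\ge1+\varphi(-L')/|x_n|$ on $[-L',\infty)$. The tail assumption gives $|x_n|=O((\log n)^{1/\alpha})$ and $\varphi(2\sqrt n)=O(n^{1/\alpha})$. So Proposition 4.1 applies in both cases.

W.h.p. $F(\min f)\le n^{-2}/2$. Hölder continuity then gives $u:=x_n-\min f\ge cn^{-2/\alpha}$. Take $\sigma$ from Proposition 4.1 with $p=2+2/\alpha$, and define $h$ by
$$f-\min f=\beta_n\sigma+uh .$$
For large $n$ we have $z_n<-L$, so $\sigma=0$ on $Z$. There $h=(f-\min f)/u\in[0,1]$, and $h$ vanishes only at the minimizer, which is almost surely unique. Off $Z$ we have $|h-1|\le\beta_nn^{-p}/u\le1/n$.

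By Lemma 4.2, $f-\min f$ has a Gram matrix of rank at least $N-1$. The rank is not $N$, because the function has a zero. Thus order $d$ is strictly exact, and so are all higher orders. ∎

## 5 Pseudo-Moments Below the Threshold

For a positive vector $r$, put $y_r=1/r-(1-t)$. Direct multiplication gives
$$I-U[r-1]=\bigl(I-P+t^{-1}P[y_r]\bigr)[r]. \tag{5.1}$$
The first factor on the right is block triangular for $\operatorname{ran}P\oplus\ker P$, with diagonal blocks $P[y_r]P/t$ and $I$. The series of §3 formally inverts the left side. This suggests that $P[y_r]P$ stays positive definite as $r$ moves from $\mathbf 1$ through subcritical profiles. We prove this up to a sparse correction.

**Proposition 5.1** (Dual feasibility). *Let $r$ be a subcritical profile with $\inf r>0$. For every $\varepsilon>0$ there are a constant $A$ and a sequence $\eta_n\to0$ such that, w.h.p.,*
$$y_r+\varepsilon+A\mathbf 1_E\in\Sigma_d^*\quad\text{for some }E\subseteq\Omega\text{ with }|E|\le\eta_nM .$$

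**Proof outline.** We move $r$ along independent continuous martingales. The determinant of (5.1) is multilinear in $r$, so it is also a martingale. Over a short time, a second-moment bound shows that it avoids zero with probability $e^{-o(M)}$. Concentration then places a typical profile within $o(M)$ coordinate changes of a feasible one. Appendix E gives the details and proves the following consequence.

**Corollary 5.2.** *If $\gamma>0$ is measurable, $\mathbb E\gamma<\infty$ and $(\mathbb E\sqrt\gamma)^2<(1-t_\infty)\mathbb E\gamma$, then w.h.p. $\gamma\notin\Sigma_d$.*

*Proof of Theorem 2.3(ii).* Let $\bar x=\tau^{-1}(t_\infty)$. For $\bar x<x\le x_0$, Corollary 5.2 gives $f-x\notin\Sigma_d$ w.h.p., so $p_d(f)<x$.

For $x<x'<\bar x$, apply Proposition 4.1 with $\gamma_n=\gamma=\varphi-x'$ and $p=1$. This gives $f-x=\sigma+(x'-x)h$ with $h=1+O(1/n)$. By Lemma 2.1, $(P\circ P)^{-1}h=1/t+O(n^{-1/2})$ is positive. Hence $h\in\Sigma_d$ and $p_d(f)\ge x$. ∎

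## 6 Consequences

**Corollary 6.1** (Typical exactness order). *Under Assumption 2.2, both statements of Theorem 1.1 hold.*

*Proof.* Almost surely $\deg f=n$, so $d_\star(f)\ge\lceil n/2\rceil$. For $c\ge0$ and $d=\lceil(n+c\sqrt n)/2\rceil$, the central limit theorem gives $t\to\Phi(c)$. Apply Theorem 2.3 and the monotonicity of $p_d$ in $d$. The choice $c=0$ gives the first statement. ∎

**Corollary 6.2** (Volume). *Let $g$ be uniform on the simplex $\{g\ge0:\sum_ag(a)=1\}$. Then $\mathbb P(g\in\Sigma_d)=0$ for $d<\lceil n/2\rceil$, and $\mathbb P(g\in\Sigma_{\lceil n/2\rceil})\to1$.*

*Proof.* For $2d<n$ the cone lies in a proper linear subspace. For the second claim, $g$ is a normalized vector of independent exponentials, for which $\tau_\star=1-\pi/4<1/2$. So w.h.p. $g-\min g$ lies in $\Sigma_{\lceil n/2\rceil}$, and hence so does $g$. ∎

For forms of fixed even degree at least four, by contrast, sums of squares occupy a vanishing proportion of the nonnegative cone as the number of variables grows [Ble06].

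**Corollary 6.3** (Every admissible order is benign). *Let the coefficient vector of $f$ be uniform on the unit sphere of $\mathbb R^{2^n}$. W.h.p. every order $\lceil n/2\rceil\le d\le n$ is strictly exact. At each such order, ADMM, sGS–ADMM and PDHG converge eventually linearly from every initialization, for the formulation and parameter ranges of [Kan26].*

*Proof.* Up to a positive scalar, the values of $f$ are independent standard normals, so $\tau_\star=0$. Theorem 4.3 of [Kan26] gives the stated convergence at every order with a unique rank-one optimum and a strictly complementary certificate. ∎

## 7 Conclusion

For objectives with independent values, exactness is decided by comparing two numbers: the fraction $t$ of monomials used by the relaxation, and the parameter $\tau_\star$ of the value distribution. Admissibility already forces $t>1/2$. For the rotation-invariant law and for the uniform law on the simplex, this is enough.

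**Limitations.** The results are asymptotic and give no rate in $n$. The relaxations have exponential size, so no efficient algorithm follows. Objectives of fixed degree have strongly dependent values and are not covered. Laws with atoms are also excluded.

**Open problems.** When $\tau_\star\ge1/2$, is $d_\star(f)$ concentrated on boundedly many values? How does the typical order change as the degree of a Gaussian objective grows from $2$ to $n$?

## Appendix A. Related Work

**Worst-case exactness.** Order $\lceil(n+\deg f-1)/2\rceil$ is always exact [STKI17], extending [FSP16]. Matching lower bounds for even degree and odd $n$ appear in [KLM16]. Slot and Laurent [SL23] bound the error at lower orders by the polynomial kernel method of [FF21]. Representations of the form $(T\circ T)w$ come from that method, with a translation-invariant $T$. Our kernels depend on the objective. The definition of $d_\star$, and strict complementarity at generic exact orders, are due to Kang [Kan26].

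**Random instances.** Average-case degree has been studied for sparse constraint satisfaction [RRS17] and for knapsack [KSZ26]. Closer to our regime is van Dam's quantum algorithm [vD98]. It yields an $\varepsilon$-approximate SOS representation of any $[0,1]$-valued function at order $n/2+O(\sqrt{n\log(1/\varepsilon)})$. Ambainis, Bačkurs, Smotrovs and de Wolf [ABSW13] prove a lower bound of $n/2-o(n)$ for approximating random Boolean functions, by estimating $\|P[f]P\|$. Neither gives exact certificates or a sharp $\sqrt n$ term. Exact SOS degree equals quantum query complexity in expectation [KLW15], so Corollary 6.2 also determines that complexity for most nonnegative functions.

**Ellipsoid fitting.** Prescribing the diagonal of a PSD matrix with given range is an ellipsoid fitting problem. The diagonal dominance in Lemma 2.1 is the mechanism behind the coherence-$1/2$ criterion of [SCPW12]. The recent sharp thresholds [CPTX26, KS26, MW26] concern quadratically many independent random points. Here there are fewer than $2N$ points in dimension $N$, with fixed directions and random lengths.

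**Random matrix tools.** Lemma 3.1 expresses asymptotic freeness of $P$ and random diagonal matrices. Subcriticality is the edge condition suggested by free compression [NS96], but freeness alone does not control extreme eigenvalues. We use the random paving theorem of [BT91, Tro08]. Resolvent estimates by Itô calculus appear in [vSW19]. Second moments of characteristic polynomials control outliers in [BCG22], and multilinearity of determinants under rank-one updates is central to [MSS15].

## Appendix B. Proof of Lemma 3.1

A *word* of length $k\ge0$ is a matrix $W=U[u_1]U\cdots[u_k]U$, where the $u_i$ are fixed bounded Lipschitz functions with mean zero. Its operator norm is bounded. We show by induction on $k$ that
$$\mathbb E\sum_bW_{ab}^4\to0. \tag{B.1}$$
For $k=0$ this follows from Lemma 2.1.

*Fluctuations.* The derivative $\partial W_{ab}/\partial\xi_c$ is a sum of $k$ terms $A_{ac}u_i'(\xi_c)B_{cb}$, where $A$ and $B$ are shorter words. For each term,
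$$\sum_b\Bigl(\sum_cA_{ac}^2B_{cb}^2\Bigr)^2\le\|B\circ B\|^2\sum_cA_{ac}^4 .$$
The Gaussian inequality $\mathbb E|Y-\mathbb EY|^4\le C\,\mathbb E\|\nabla Y\|^4$ [Pis86] and the induction hypothesis give $\sum_b\mathbb E|W_{ab}-\mathbb EW_{ab}|^4\to0$.

*Means.* Write $W=U[u_1]W'$, so that $\mathbb EW_{ab}=\sum_cU_{ac}\mathbb E[u_1(\xi_c)W'_{cb}]$. Since $u_1$ is centered, Cauchy–Schwarz and the Poincaré inequality in the variable $\xi_c$ give
$$(\mathbb EW_{ab})^2\le C\sum_c\mathbb E\,|\partial W'_{cb}/\partial\xi_c|^2 .$$
The right side is bounded by finitely many sums $C\sum_c\mathbb E[A_{cc}^2B_{cb}^2]$ with shorter words $A,B$. By translation invariance we may sum over $b$ instead of $c$. Each sum is then at most $C\,\mathbb EA_{cc}^2\to0$. Thus $\max_b|\mathbb EW_{ab}|\to0$, while $\sum_b(\mathbb EW_{ab})^2$ is bounded. This proves (B.1) and the first limit of the lemma.

For the second limit, substitute
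$$U[u]U=U[u-\mathbb Eu]U+(q-1)(\mathbb Eu)U+q(\mathbb Eu)I$$
into $W_j[u]W_k=(U\Theta)^jU[u]U(\Theta U)^k$. The first two terms produce multiples of words, whose diagonal entries tend to zero. The third produces $q\,\mathbb Eu$ times

- $I$, if $j=k=0$;
- $\Theta W_{k-1}$ or $W_{j-1}\Theta$, if exactly one index is zero;
- $W_{j-1}\Theta^2W_{k-1}$, otherwise.

Induction on $\min\{j,k\}$ finishes the proof. ∎

## Appendix C. An Interpolating Kernel

### C.1 A kernel with small entries

**Lemma C.1.** *Fix an integer $\ell\ge6$. For large $n$ there is a symmetric translation-invariant matrix $H$ with $1\le\|H\|\le C$ and $\max_{a,b}|H_{ab}|\le Cn^{-\ell}$, such that the columns of $I+H$ have degree at most $n/2$.*

*Proof.* Let $k\sim\mathrm{Bin}(n,1/2)$ and $z=(n-2k)/\sqrt n$. On each parity class $k\equiv e\pmod 2$, put $\psi(k)=\pi_e(z)\mathbf 1_{0\le z\le1}$. Here $\pi_e$ is the polynomial of degree less than $2\ell$ determined by
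$$\mathbb E[\psi(k)z^i\mathbf 1_{k\equiv e}]=\tfrac12\mathbb Ez^i\qquad(0\le i<2\ell).$$
By the local central limit theorem, the matrix of this linear system converges to $(\frac12\int_0^1z^{i+j}\,d\Phi(z))_{i,j}$, which is positive definite. So $\psi$ exists and is bounded uniformly in $n$.

Let $\Psi$ multiply each monomial of degree $k$ by $\psi(k)$, and put $H=\Psi-I$. Let $K_j$ be the Krawtchouk polynomial of degree $j$. The entries of $\Psi$ at distances $j$ and $n-j$ are, respectively,
$$\binom nj^{-1}\mathbb E[\psi(k)K_j(k)]\quad\text{and}\quad\binom nj^{-1}\mathbb E[(-1)^k\psi(k)K_j(k)] .$$
For $j<2\ell$ these equal $\mathbf 1_{j=0}$ and $0$. At every other distance, $\binom n{2\ell}\Psi_{ab}^2\le\|\Psi\|^2$. Finally, $\psi$ vanishes for $k>n/2$. This gives the degree bound and shows that $-1$ is an eigenvalue of $H$. ∎

We use the Bourgain–Tzafriri theorem in the following form [Tro08, Theorem 5].

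> For each $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for all large $M$. Let $A$ be an $M\times M$ matrix with $\|A\|=1$ and $|A_{ab}|\le(\log M)^{-2}$. Let $Z$ contain each index independently with probability $\delta$. Then $\mathbb E\|[\mathbf 1_Z]A[\mathbf 1_Z]\|^k\le\varepsilon^k$ for $k=2\lceil\log M\rceil$.

Apply this to $H/\|H\|$. By Markov's inequality and monotonicity in $Z$, there is a $\delta_0>0$ such that any such random set of density at most $\delta_0$ satisfies, w.h.p.,
$$\|[\mathbf 1_Z]H[\mathbf 1_Z]\|\le\frac1{4\|H\|}. \tag{C.1}$$

### C.2 Shaping the kernel

**Lemma C.2.** *There are constants $L,C_0$ and a profile $0\le\chi\le2$ vanishing on $(-\infty,-L]$ for which the following event $\mathcal G$ holds w.h.p.: the matrix $G=(I-H[\chi-1])^{-1}H$ exists, $\|G\|\le C_0$, and $\max_{a,b}|G_{ab}|\le n^{1-\ell}$.*

*Proof.* Let $\chi(x)$ be $\min\{1,(x+L)_+\}$, normalized to mean one. Choose $L$ so large that $\chi\le2$ and $\eta:=(\mathbb E|\chi-1|)^{1/2}$ is at most $\min\{\delta_0,1/(8\|H\|^2)\}$.

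Realize $\xi_a=\xi_a(1)$ by independent Brownian motions, and put $\theta_a(s)=\mathbb E[\chi(\xi_a)\mid\xi_a(s)]-1$. Then $\theta_a(0)=0$, $|\theta_a|\le1$, and $d\theta_a=v_a\,d\xi_a$ with $|v_a|\le2$.

*The norm.* By Doob's inequality, the set $Z=\{a:\sup_s|\theta_a(s)|>\eta\}$ has density at most $\eta$. By (C.1), w.h.p. and for all $s$,
$$\|(H[\theta])^2\|\le\|H\|\Bigl(\frac1{4\|H\|}+2\eta\|H\|\Bigr)\le\frac12 .$$
So the symmetric matrix $G(s)=(I-H[\theta(s)])^{-1}H$ has norm at most $C_0=2\|H\|(1+\|H\|)$.

*The entries.* Put $h=n^{-\ell}$, $g(s)=\max_{a,b}|G_{ab}|$ and $\nu_a(s)=\sum_bG_{ab}^4$. Stop the process when $g$ reaches $h^{0.9}$ or $\|(H[\theta])^2\|$ reaches $3/4$. Until then $\|G\|\le2C_0$, and Itô's formula gives
$$dG_{ab}=\sum_cv_cG_{ac}G_{cb}\,d\xi_c+\sum_cv_c^2G_{cc}G_{ac}G_{cb}\,ds. \tag{C.2}$$
With $x_c=\sum_bG_{cb}G_{ab}^3$, it also gives
$$d\nu_a=4\sum_cv_cG_{ac}x_c\,d\xi_c+\Bigl(4\sum_cv_c^2G_{cc}G_{ac}x_c+6\sum_{b,c}v_c^2G_{ab}^2G_{bc}^2G_{ac}^2\Bigr)ds .$$
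We have $\|x\|\le Cg^2$ and $\|G\circ G\|\le C$. Hence the drift of $\nu_a$ is at most $C(g^3+\nu_a)$, and its quadratic variation grows at rate at most $Cg^6$.

A continuous martingale $Y$ started at zero satisfies $\mathbb P(\sup|Y|\ge u,\ \langle Y\rangle\le v)\le2e^{-u^2/2v}$. So w.h.p. the martingale parts of all the $\nu_a$ are at most $C\sqrt n\,h^{2.7}\le h^2$. Since $\nu_a(0)\le Ch^2$, Grönwall's inequality gives $\nu_a\le Ch^2$ for all $a$.

On this event, the quadratic variation in (C.2) grows at rate at most $C\sqrt{\nu_a\nu_b}\le Ch^2$. The drift in (C.2) is at most $Cg$ in absolute value. The same tail bound and Grönwall's inequality give, w.h.p., $g\le C\sqrt n\,h=o(h^{0.9})$. Thus w.h.p. the process is not stopped before time one. ∎

On $\mathcal G$, the relation $G=H+H[\chi-1]G$ gives
$$\Gamma:=I+[\chi]G=(I+H)(I+[\chi-1]G).$$
So the columns of $\Gamma$ lie in $\operatorname{ran}P$. Moreover $\|\Gamma\|\le1+2C_0$, and row $a$ of $\Gamma$ is $e_a^\top$ whenever $\xi_a\le-L$.

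### C.3 Self-averaging

On $\mathcal G$, define the positive linear functional $\mu(w)=\operatorname{avg}((G\circ G)w)$. It satisfies $|\mu(w)|\le C_0^2\operatorname{avg}|w|$. We regard $\mathcal G$ as a translation-invariant set of vectors $\xi$. A map on $\mathcal G$ is *equivariant* if it commutes with translations.

**Lemma C.3.** *Let $w:\mathcal G\to\mathbb R^\Omega$ be equivariant and $\Lambda$-Lipschitz, with $\|w\|_\infty\le\Lambda$. Here $\Lambda$ may depend on $n$. Then w.h.p.*
$$\|(G\circ G)w-\mu(w)\mathbf 1\|_\infty\le\Lambda n^{2-\ell}.$$

*Proof.* For $\xi,\xi'\in\mathcal G$, the resolvent identity reads $G-G'=G[\chi(\xi)-\chi(\xi')]G'$. Hence each row of $G-G'$ has norm at most $Cn^{1-\ell}\|\xi-\xi'\|$. Each row of $G\circ G$ has norm at most $C_0n^{1-\ell}$. Therefore $Y_a=\sum_bG_{ab}^2w_b$ is Lipschitz on $\mathcal G$ with constant $\lambda=C\Lambda n^{1-\ell}$.

Extend $Y_a$ to all $\xi$ by $\inf_{\xi'\in\mathcal G}(Y_a(\xi')+\lambda\|\xi-\xi'\|)$. The extension is equivariant, so its mean does not depend on $a$. By Gaussian concentration, with probability at least $1-2Me^{-2n}$, all $Y_a$ are within $2\lambda\sqrt n$ of this mean. Then so is their average. ∎

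## Appendix D. Proofs for Section 4

### D.1 Proof of Proposition 4.1

Fix $\ell\ge6$ with $\ell/2>A+2+p$, and take $\chi,L,C_0$ from Lemma C.2. Choose $\varepsilon>0$ so small that $\gamma^\varepsilon:=\gamma-\varepsilon\chi^2$ satisfies
$$\gamma^\varepsilon\ge\gamma/2,\qquad(\mathbb E\sqrt{\gamma^\varepsilon})^2>(1-t_\infty)\mathbb E\gamma^\varepsilon .$$
This is possible because $\gamma\ge\gamma(-L)>0$ wherever $\chi\neq0$. Fix $\eta\in(0,1/2)$ with $(8+2\mathbb E\gamma)\eta\le\varepsilon/C_0^2$.

*Step 1: choice of constants.* The function $\gamma^\varepsilon$ is lower semicontinuous. By monotone approximation there is a compactly supported Lipschitz function $\omega\ge0$ with
$$\omega^2\le(1-\eta)\gamma^\varepsilon,\qquad\mathbb E\omega^2\ge(1-2\eta)\mathbb E\gamma^\varepsilon,\qquad(\mathbb E\omega)^2>(1-t_\infty)\mathbb E\omega^2 .$$
Apply Proposition 3.2 to $r=\omega/\mathbb E\omega$, and multiply its matrices $T_K$ by $\mathbb E\omega$. Then choose, in this order:

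1. $K_0$ such that, for each fixed $K>K_0$, w.h.p. $\|T_K-T_{K_0}\|_F^2\le\eta M$. Let $C_1$ be a deterministic bound for $\|T_{K_0}\|^2$.
2. $L'\ge L$ with $C_1\Phi(1-L')<\eta$.
3. $\delta\in(0,\eta]$ with $3\delta<\eta\gamma(-L')/2$.
4. $K>K_0$ such that $T=T_K$ satisfies $\mathbb P(|\|T_a\|^2-\omega_a^2|>\delta)\to0$.

By the third choice and the hypotheses on $\gamma_n$, for large $n$,
$$\omega^2+3\delta\le\gamma_n-\varepsilon\chi^2\quad\text{on }[-L',\infty). \tag{D.1}$$

*Step 2: a minorant.* Let $\iota(x)=\min\{1,x_+\}$, and let $D$ be the diagonal matrix with
$$D_{aa}=\max\Bigl\{\iota\Bigl(\frac{\|T_a\|^2-\omega_a^2-\delta}\delta\Bigr),\ \iota(1-L'-\xi_a)\Bigr\}.$$
W.h.p. $C_1\operatorname{rank}D\le\eta M$. For a constant $\Lambda\ge1/\delta$, define on $\mathcal G$
$$T'=T(I+\Lambda T^\top D^2T)^{-1/2},\qquad T''=T'-\Gamma DT',\qquad\sigma_1=\operatorname{diag}(T''T''^\top)\in\Sigma_d .$$
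We have $\|T'_a\|\le\|T_a\|$ and $\|DT'\|\le\Lambda^{-1/2}$. The first bound, when $D_{aa}<1$, and the second, when $D_{aa}=1$, give $\|T'_a\|^2\le\omega_a^2+2\delta$ for every $a$.

Also $\|T''-T'\|\le(1+2C_0)\Lambda^{-1/2}$. Fix $\Lambda$ so large that the squared row norms of $T'$ and $T''$ differ by at most $\delta$. Then $\sigma_1\le\omega^2+3\delta$. If $\xi_a\le-L'$, then $D_{aa}=1$ and $\Gamma_a=e_a^\top$, so $T''_a=0$; at such vertices $\chi_a=0$ as well. Together with (D.1), this shows that
$$e:=\gamma_n-\varepsilon\chi^2-\sigma_1\ge0\quad\text{at every vertex.}$$

*Step 3: the deficit is small on average.* Let $\Pi$ be the orthogonal projector onto the range of $T^\top D^2T$. Then w.h.p.
$$\|T\|_F^2-\|T'\|_F^2\le\|T\Pi\|_F^2\le2C_1\operatorname{rank}D+2\|T-T_{K_0}\|_F^2\le4\eta M .$$
Also $\|T\|_F^2/M\ge\mathbb E\omega^2-2\delta$ w.h.p. Hence $\operatorname{avg}\sigma_1\ge\mathbb E\omega^2-7\eta$. Since $\operatorname{avg}(\gamma_n-\varepsilon\chi^2)\to\mathbb E\gamma^\varepsilon$ in probability, w.h.p.
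$$\operatorname{avg}e\le(8+2\mathbb E\gamma)\eta,\qquad\text{and so}\qquad\mu(e)\le\varepsilon .$$

*Step 4: filling the deficit.* Put
$$c=\frac{\varepsilon-\mu(e)}{1+\mu(\chi^2)}\in[0,\varepsilon],\qquad w=e+c\chi^2\ge0,\qquad\sigma=\sigma_1+(\Gamma\circ\Gamma)w\in\Sigma_d .$$
Then $c+\mu(w)=\varepsilon$. Expanding $\Gamma=I+[\chi]G$ gives
$$\sigma-\gamma_n=2\chi\,(\operatorname{diag}G)\,w+\chi^2\bigl((G\circ G)w-\mu(w)\bigr). \tag{D.2}$$
The right side vanishes where $\xi_a\le-L$. W.h.p. $\max_a\xi_a\le2\sqrt n$, so $0\le w\le\gamma_n\le n^A$. The first term of (D.2) is therefore $O(n^{A+1-\ell})$.

*Step 5: the last term.* The vector $w$ is a linear combination of $\chi^2$, $\sigma_1$ and $\gamma_n$ with bounded coefficients. We treat the three separately.

Lemma C.3 applies to $\chi^2$ with a constant Lipschitz bound. To apply it to $\sigma_1$, consider matrix-valued maps on $\mathcal G$ that are bounded in operator norm and Lipschitz into the Frobenius norm, with constants independent of $n$. This class contains $U$, $G$ and $[u]$ for bounded Lipschitz $u$. It is closed under sums, products, transposes, bounded inverses and taking diagonal parts. It is also closed under entrywise Lipschitz operations on diagonal matrices. So it contains $D$ and
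$$T''T''^\top=(I-\Gamma D)\,T(I+\Lambda T^\top D^2T)^{-1}T^\top(I-\Gamma D)^\top .$$
All these constructions are equivariant, so the lemma applies to $\sigma_1$.

For $\gamma_n$, we may replace it by $\bar\gamma=\min\{\gamma_n,n^A\}$. Put $\zeta=n^{-\ell/2}$ and $\gamma^\pm(x)=\zeta^{-1}\int_0^\zeta\bar\gamma(x\pm u)\,du$. These functions are $n^{A+\ell/2}$-Lipschitz. By monotonicity,
$$\gamma^-\le\bar\gamma\le\gamma^+,\qquad\int_{\mathbb R}(\gamma^+-\gamma^-)\,dx\le\zeta n^A .$$
Markov's inequality gives $\mu(\gamma^+-\gamma^-)\le n^{A+1-\ell/2}$ w.h.p. Apply Lemma C.3 to $\gamma^\pm$ and use that $G\circ G$ has nonnegative entries. This gives $(G\circ G)\bar\gamma-\mu(\bar\gamma)=O(n^{A+2-\ell/2})$ uniformly.

Thus (D.2) is $O(n^{A+2-\ell/2})=o(n^{-p})$. ∎

### D.2 Proof of Lemma 4.2

Take $H$ from Lemma C.1 with $\ell=6$. W.h.p. $Z$ satisfies (C.1). Since $\sum_bH_{ab}^4=O(n^{-12})$, Hoeffding's inequality shows that w.h.p. $\sum_{b\in Z}H_{ab}^2=O(n^{-2})$ for all $a$. The rest of the proof is deterministic.

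Let $\Delta=[\mathbf 1_Z(1-\sqrt h)]$. By (C.1), $\|(H\Delta)^2\|\le1/4$, so $J=(I+H\Delta)^{-1}$ has bounded norm. The rows of $J-I=-H\Delta J$ have norm $O(1/n)$. By Cauchy–Schwarz,
$$\|(JP)\circ(JP)-P\circ P\|_{\infty\to\infty}=O(1/n).$$
Let $\tilde h$ equal $1$ on $Z$ and $h$ off $Z$. By Lemma 2.1, the equation $((JP)\circ(JP))w=\tilde h$ has a solution $w=1/t+O(n^{-1/2})>0$.

The columns of
$$T=(I-\Delta)JP=P-(I+H)\Delta JP$$
lie in $\operatorname{ran}P$, and $\operatorname{diag}(T[w]T^\top)=(I-\Delta)^2\tilde h=h$. Finally, $\operatorname{rank}T\ge N-\dim\ker(I-\Delta)=N-|h^{-1}(0)|$. ∎

## Appendix E. Proofs for Section 5

### E.1 The determinant martingale

**Lemma E.1.** *Let $G$ be a symmetric matrix of size at most $M$, with $\|G_a\|^2\le\rho_0$ and $|G_{ab}|\le h$ for all $a,b$. Let $\zeta_a$ be independent bounded continuous martingales on a compact time interval. Suppose they start at zero and have terminal variances at most $v=1/(2e\rho_0)$. Then*
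$$\mathbb P\bigl(\det(I-G[\zeta])\text{ never vanishes}\bigr)\ge\exp(-Mh^2/\rho_0).$$

*Proof.* The determinant is
$$Y=\sum_S(-1)^{|S|}\det(G_{SS})\prod_{a\in S}\zeta_a ,$$
a bounded continuous martingale started at one. Stopping at its first zero gives $1=\mathbb E[Y_{\rm end};\text{no zero}]$. By Cauchy–Schwarz, the probability in question is at least $1/\mathbb EY_{\rm end}^2$.

Put $Q=G\circ G$. Orthogonality of the products and Hadamard's inequality give
$$\mathbb EY_{\rm end}^2\le\sum_Sv^{|S|}\det(G_{SS})^2\le\sum_S\ \sum_{\pi:S\to S}\ \prod_{a\in S}vQ_{a,\pi(a)} .$$
The graph of a map $\pi$ is a disjoint union of cycles with rooted trees attached. So the last sum is at most the exponential of the total weight of all connected such graphs.

Let $w_k$ be the largest, over all roots, of the total weight of trees of depth at most $k$ with that root. Then $w_0=1$ and
$$w_{k+1}\le\max_b\prod_a(1+vQ_{ab}w_k)\le\exp(v\rho_0w_k).$$
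Thus $w_k\le e$ for all $k$. Since $\operatorname{tr}Q^k\le Mh^2\rho_0^{k-1}$, the connected graphs have total weight at most $\sum_{k\ge1}(ev)^k\operatorname{tr}Q^k\le Mh^2/\rho_0$. ∎

### E.2 Proof of Proposition 5.1

Realize $\xi=\xi(1)$ by independent Brownian motions, and put $r_a(s)=\mathbb E[r(\xi_a)\mid\xi_a(s)]$. For fixed $s>0$, this is a subcritical profile of the standard normal vector $\xi(s)/\sqrt s$. It has the same bounds as $r$ and no larger variance. At $s=0$ it is the constant profile. Given the past, $r_a(s')-r_a(s)$ has variance at most $\operatorname{Lip}(r)^2(s'-s)$.

Fix $\rho_0>\rho$. The conclusion of the proposition holds for $r(0)=\mathbf 1$, since $y_{\mathbf 1}=t$. We show that it passes from $r(s)$ to $r(s')$ whenever
$$0\le\operatorname{Lip}(r)^2(s'-s)\le\frac1{2e\rho_0}.$$
Finitely many such steps reach $s=1$.

*Step 1: creating slack.* For small $z>0$, let $\tilde r=m/(1/r(s)+z)$, with $m$ chosen so that $\mathbb E\tilde r=1$. Then $m=1+z\,\mathbb Er(s)^2+O(z^2)$, and
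$$m\,y_{\tilde r}=y_{r(s)}+z-(1-t)(m-1).$$
By subcriticality, for small $z$ and large $n$, the constant $z-(1-t)(m-1)$ is at least some fixed $2\varepsilon'>0$. Also $|\tilde r-r(s)|\le Cz$, with $C$ depending only on $r$. Take $z$ small enough that $Cz\le\frac12\inf r$ and that $\tilde r$ is subcritical, with parameters $\tilde\kappa<1$ and $\tilde\rho<\rho_0$.

Apply the conclusion at time $s$ with $\varepsilon'$. It gives $A$ and a set $E$ of size $o(M)$, which we choose as a function of $r(s)$. Define $\hat r$ by $1/\hat r=1/\tilde r+A\mathbf 1_E/m$. Then $\hat r$ is bounded above and below by positive constants, and w.h.p.
$$P[y_{\hat r}]P\succeq(\varepsilon'/m)P .$$
By (5.1), $I-U[\hat r-1]$ has an inverse of bounded norm. Let $\hat G=(I-U[\hat r-1])^{-1}U$, which is symmetric.

*Step 2: most rows of $\hat G$ are good.* Form $V_K$ and $W_K$ from the profile $\tilde r$. Then
$$(I-U[\hat r-1])(\hat G-V_K)=W_K+U[\hat r-\tilde r]V_K .$$
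The vector $\hat r-\tilde r$ is bounded and supported on $E$. By Lemma 3.1, w.h.p.
$$\|\hat G-V_K\|_F^2/M\le C'\tilde\kappa^K+o(1),$$
where $C'$ does not depend on $K$. By the same lemma, all but $o(M)$ rows of $V_K$ have squared norm at most $\tilde\rho+o(1)$ and entries $o(1)$.

Since $K$ is arbitrary, there is a sequence $h_n\to0$ such that, w.h.p., all but $h_nM$ rows of $\hat G$ have squared norm at most $\rho_0$ and entries at most $h_n$ in absolute value. Let $\mathcal I$ be the set of these rows outside $E$.

*Step 3: moving the good coordinates.* Condition on the Brownian motions up to time $s$. For $u\in[s,s']$, put $\zeta(u)=\mathbf 1_{\mathcal I}\,(r(u)-r(s))$. On $\mathcal I$ we have $\hat r+\zeta(u)=r(u)+\tilde r-r(s)\ge\frac12\inf r$, and elsewhere $\hat r+\zeta(u)=\hat r$. Moreover
$$\det(I-U[\hat r+\zeta-1])=\det(I-U[\hat r-1])\,\det(I-\hat G[\zeta]),$$
and the last factor involves only the $\mathcal I\times\mathcal I$ block of $\hat G$.

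By Lemma E.1, this determinant never vanishes with probability at least $\exp(-Mh_n^2/\rho_0)$. On that event, (5.1) and continuity show that $P[y_{\hat r+\zeta}]P$ stays positive definite on $\operatorname{ran}P$.

*Step 4: concentration.* Let $\mathcal A$ be the set of vectors $\zeta'$ in the conditional support of $\zeta(s')$ for which $y_{\hat r+\zeta'}\in\Sigma_d^*$. Let $Y$ be the Hamming distance from $\zeta(s')$ to $\mathcal A$. The coordinates of $\zeta(s')$ are conditionally independent, so the bounded differences inequality gives
$$\exp(-Mh_n^2/\rho_0)\le\mathbb P(Y=0)\le\exp\bigl(-2(\mathbb EY)^2/M\bigr).$$
Hence $\mathbb EY=O(h_nM)$, and w.h.p. some $\zeta'\in\mathcal A$ agrees with $\zeta(s')$ outside $o(M)$ vertices.

The vector $y_{\hat r+\zeta'}\in\Sigma_d^*$ is bounded by a constant. Outside $o(M)$ vertices it equals $y_{r(s')}+O(z)$, with an implied constant depending only on $r$. Adding a nonnegative function preserves $\Sigma_d^*$, and $z$ was arbitrarily small. This proves the conclusion at time $s'$. ∎

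### E.3 Proof of Corollary 5.2

For $z\ge0$ put
$$m(z)=\frac1{\mathbb E[(\gamma^{-1/2}+z)^{-1}]},\qquad r_z=\frac{m(z)}{\gamma^{-1/2}+z}.$$
Then $\mathbb Er_z=1$. For $z>0$, the function $r_z$ is bounded and $m'(z)=\mathbb Er_z^2$. Define
$$\psi(z)=m(z)\bigl(\mathbb E[\gamma/r_z]-(1-t_\infty)\mathbb E\gamma\bigr)=\mathbb E\sqrt\gamma+\bigl(z-(1-t_\infty)m(z)\bigr)\mathbb E\gamma .$$
The hypothesis says that $\psi(0)<0$. Since $m(z)/z\to1$, we have $\psi(z)\to+\infty$. By the mean value theorem, some $z>0$ before the first zero of $\psi$ has $\psi(z)<0<\psi'(z)$. For $r=r_z$, these inequalities read
$$\mathbb E[\gamma/r]<(1-t_\infty)\mathbb E\gamma,\qquad(1-t_\infty)\mathbb Er^2<1 .$$

Add a small constant to $r$, approximate the result almost everywhere by Lipschitz functions with the same bounds, and renormalize. By dominated convergence, both strict inequalities then hold for a profile $r$ with $\inf r>0$.

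Proposition 5.1 gives, w.h.p., a vector $y=y_r+\varepsilon+A\mathbf 1_E\in\Sigma_d^*$ with $|E|=o(M)$. Integrability of $\gamma$ gives $\operatorname{avg}(\gamma\mathbf 1_E)\to0$ in probability. By the law of large numbers,
$$\operatorname{avg}(y\gamma)\to\mathbb E[\gamma/r]-(1-t_\infty)\mathbb E\gamma+\varepsilon\,\mathbb E\gamma ,$$
which is negative for small $\varepsilon$. Hence w.h.p. $\gamma\notin\Sigma_d$. ∎
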